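# One Busy Period Is Enough: Best Unbiased Estimation of Marginal Delay in a Load Balancing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler splits a renewal stream of jobs at random among first-come-first-served processors. To tune the split on-line, each processor estimates its marginal delay from its own busy periods. The usual estimators are biased, and Simha and Kurose introduced sampling-controlled iteration to cope with this. We ask whether the bias is necessary and what its removal costs. We study estimators that use only one queue's data and are unbiased for every stable $GI/G/1$ queue with finite input variances.

We give an explicit such estimator that needs a single busy period. Its average over the rearrangements of the busy cycle has uniformly minimum variance among unbiased one-cycle estimators. With any fixed number of cycles, finite variance is attainable exactly when the service time has a finite fourth moment. In heavy traffic, under an exponential moment condition, the least normalized variance attainable with any fixed number of cycles tends to $3\pi/2$. The explicit estimator gives $5$ and the infinitesimal perturbation analysis ratio gives $10$. In this regime, therefore, the bias can be removed while the variance is more than halved.

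## 1. Introduction

In the load balancing problem of Simha and Kurose [24], a scheduler sends each job to processor $i$ with probability $x_i$. The aim is to minimize the mean delay $D$ without knowing the arrival or service distributions. The derivatives $\partial D/\partial x_i$ must therefore be measured, and each busy period of a processor supplies one sample.

Two schemes are studied in [24]. Stepsize-controlled iteration requires only a fixed number $L$ of busy periods per step. Its analysis rests on their assumption A3, that the estimates are unbiased with finite variance. The authors observe that the familiar estimators violate A3. This motivates their second scheme, sampling-controlled iteration, in which the number of busy periods grows without bound.

In this paper we ask whether *any* estimator satisfies A3 and, if so, which one is best. One might expect a negative answer, since a steady-state mean is a ratio of two cycle means. We show that one busy period suffices. We then identify the best one-cycle estimator and the exact condition for finite variance. Our main quantitative result is the sharp heavy-traffic constant $3\pi/2$, which is the same for all light-tailed inputs and for every fixed $L$.

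Section 2 defines the estimation problem and Section 3 reviews earlier approaches. Section 4 presents the two estimators and applies them to load balancing. Section 5 compares variances in heavy traffic, and Section 6 concludes. Proofs are collected in the appendix.

## 2. Problem Definition

The system and its measurements are as follows.

- *Arrivals and policy.* Jobs reach the scheduler in a renewal stream of rate $\lambda$. They are routed independently according to $X=(x_1,\dots,x_K)$. Processor $i$ has i.i.d. service times of mean $1/\mu_i$, independent of everything else, and serves in order of arrival. Interarrival and service times are positive with finite variance.

- *A single queue.* Each processor with $x_i>0$ is a $GI/G/1$ queue. Let $\sigma_j$ be the service time of its $j$th job and $\tau_j$ the time from that job's arrival to the next. Put $b=E\sigma$ and $\delta=E\tau-E\sigma$. Let $\mathcal P$ be the class of all laws of independent positive pairs $(\sigma,\tau)$ with finite variances and $\delta>0$.

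- *Cycles.* Suppose job 1 finds the queue empty. Define
$$\xi_j=\sigma_j-\tau_j,\qquad S_n=\xi_1+\dots+\xi_n,\qquad N=\min\{n\ge1:S_n\le0\},$$
with $S_0=0$. For $n<N$, job $n+1$ waits $S_n$. A *cycle* is the record $(\sigma_j,\tau_j)_{j\le N}$. Its busy period is $B=\sigma_1+\dots+\sigma_N$ and its idle period is $I=-S_N$. We write $m=EN$, so that $EI=\delta m$ by Wald's identity.

- *Marginal delay.* Given $P\in\mathcal P$, keep each job independently with probability $y$. Let $w(y)$ be the stationary mean wait in the thinned queue, and set
$$f(P)=b+w(1)+w'(1).$$
Lemma 2 shows that the left derivative $w'(1)$ exists. If $D_i$ is the mean delay at processor $i$, then $D=\sum_i x_iD_i(x_i)$ and $D_i(x_iy)=b+w(y)$. Hence $\partial D/\partial x_i$ is $f$ evaluated at queue $i$.

- *Estimators.* An *$L$-cycle estimator* $U$ is a measurable real function of $L$ independent cycles of one queue. It has no other input; in particular, it does not see $x_i$ or the scheduler's stream. We call it *unbiased* if it is integrable with mean $f(P)$ under every $P\in\mathcal P$.

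Our problem is to minimize $\operatorname{Var}_P U$ over unbiased $L$-cycle estimators.

## 3. Approaches to Estimator Bias

Earlier work either arranges for the optimization to tolerate bias or removes the bias by a simulation device.

### 3.1 Approaches that tolerate bias

The regenerative ratio estimators, such as that of perturbation analysis [25], converge as the sample grows. This is the basis of sampling-controlled iteration [7,24]. Bias can also be averaged out across iterations under ergodicity conditions [16]. Another device is to estimate a positive multiple of the desired direction, which avoids dividing by the cycle length [8,22]. With separate busy periods at each processor, however, the multiple differs from queue to queue. The estimates can then no longer be compared across processors.

### 3.2 Exact estimation

Randomized debiasing gives unbiased estimators of regenerative ratios [5,18], using a random and unbounded number of cycles. Glynn and Rhee [10] obtain unbiased stationary means by coupling a Markov chain with a lagged copy. Wang and Rhee [26] extend this to derivatives, given access to the transition density and its gradient.

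The coupling of [10] is the closest precedent for our existence result. Two copies of a queue, started empty one job apart, agree by the end of the first cycle. One-cycle estimators of stationary waiting-time expectations are therefore implicit in that work. Our construction uses the Wiener–Hopf factorization and Spitzer's identity [1]. Its waiting-time part is a form of the preemptive last-come-first-served representation of the workload [19]. Differentiating by deleting a job is the phantom idea of Brémaud and Vázquez-Abad [6].

We have not found the question of the *best* unbiased estimator treated for this model. Our tools for it come from statistics. We use the Lehmann–Scheffé method [15] and Barankin's lower bound [2]. Our completeness argument is related to those for order statistics [13] and for stopped binomial and multinomial samples [3,9]. Here it must handle two independent samples, a joint stopping rule and unbounded estimators.

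## 4. Two Unbiased Estimators

For $1\le j\le N$, let $R_j$ be the set of times at which the walk, watched from time $j$, is at a running minimum and still positive:
$$R_j=\{n:\ j\le n<N,\ \ S_n\le S_i\text{ for all } j\le i\le n\}.$$

*The explicit estimator* is
$$T=\sigma_1+\sum_{j=1}^{N}\sum_{n\in R_j}\big[\xi_j+\min(\sigma_j,S_n)\big].\tag{1}$$
It can be accumulated as the jobs are served, in $O(N^2)$ operations:

```
/* Computation of T from one busy period */
(i)   Set T = sigma[1].
(ii)  Do step (iii) for n = 1, ..., N-1.
(iii) For j = n, n-1, ..., as long as S[j] >= S[n],
      add xi[j] + min(sigma[j], S[n]) to T.
```

The terms $\xi_j$ estimate the wait of a job. The terms $\min(\sigma_j,S_n)$ estimate the wait that it imposes on others.

**THEOREM 1:** For every $P\in\mathcal P$, we have $0<T\le 2NB$ and $E_PT=f(P)$.

PROOF: In the appendix.

*The rearranged estimator* is obtained as follows. Permute the $N$ service times of a cycle, and separately permute its $N$ interarrival times. Call the pair of permutations *admissible* if the result is again a cycle, that is, if its first $N-1$ partial sums are positive. For any function $U$ of a cycle, let $\bar U$ be its average over the admissible pairs. Our second estimator is $\bar T$.

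**THEOREM 2:** The estimator $\bar T$ is unbiased, and every unbiased one-cycle estimator $U$ satisfies $\bar U=\bar T$. Consequently, for every $P\in\mathcal P$,
$$\operatorname{Var}_PU=\operatorname{Var}_P\bar T+E_P(U-\bar T)^2 .$$

PROOF: In the appendix.

Thus one rule is best for all distributions at once. The next result says exactly when unbiasedness and finite variance, as required by A3, can be had together.

**THEOREM 3:** Fix $L\ge1$ and $P\in\mathcal P$. An unbiased $L$-cycle estimator with finite variance under $P$ exists if and only if $E_P\sigma^4<\infty$. In that case $T$ and $\bar T$ have finite variance.

PROOF: In the appendix.

For convergence alone, the fourth moment is unnecessary. We state the iteration through two assumptions.

*B1.* A nonempty set $\mathcal X=\{X:\sum_i x_i=1,\ q_{\min}\le x_i\le\bar x_i\}$ is known, with $q_{\min}>0$, $\bar x_i\le1$ and $\lambda\bar x_i<\mu_i$.

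*B2.* Fix $L\ge1$, $a>0$ and $X^{(1)}\in\mathcal X$. The policy $X^{(n)}$ is held until each queue has completed $L$ cycles begun by jobs routed under that policy. The $i$th entry of $G_n$ is the average of $T$, or of $\bar T$, over the first $L$ such cycles at queue $i$. Then
$$X^{(n+1)}=\Pi\big(X^{(n)}-aG_n/n\big),$$
where $\Pi$ is Euclidean projection onto $\mathcal X$.

**THEOREM 4:** Under the assumptions of Section 2 and B1–B2, the distance from $X^{(n)}$ to the set of minimizers of $D$ on $\mathcal X$ tends to zero almost surely.

PROOF: In the appendix.

We add two remarks. First, B2 uses Euclidean projection in place of the sorting rule of [24]. Secondly, convexity of $D$ need not be assumed. Such convexity is known for Bernoulli routing [11], and it follows here from Lemma 2.

## 5. Heavy Traffic Results and Discussion

We now consider a sequence of queues in $\mathcal P$, suppressing its index, under the following assumption.

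*H.* We have $\delta\to0$ and $\sup Ee^{\theta_0(\sigma+\tau)}<\infty$ for some $\theta_0>0$. The mean $b$ has a positive limit, $\operatorname{Var}\sigma\to v_1$, $\operatorname{Var}\tau\to v_2$, and $v=v_1+v_2>0$.

For example, H holds at processor $i$ when its service times and the scheduler's interarrival times have an exponential moment and $x_i\uparrow\mu_i/\lambda<1$.

An $L$-cycle estimator observes $Lm$ jobs on average. We measure it by the normalized variance
$$V(U)=\frac{\delta^2}{v}\cdot\frac{Lm\operatorname{Var}U}{f^2}.$$
Averaging independent copies of an estimator leaves $V$ unchanged.

### 5.1 Comparison of the Two Estimators

**THEOREM 5:** Under H, we have $f\sim bv/(2\delta^2)$, and
$$V(T)\to5,\qquad V(\bar T)\to\frac{3\pi}{2}.$$

PROOF: In the appendix.

The explanation is that $T$ is nearly proportional to the area under the walk. This area is $N^{3/2}$ times a random shape factor, and rearrangement replaces the shape factor by its mean. We know no fast way to compute $\bar T$ exactly, but the limiting variance of $T$ is only about six percent larger.

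### 5.2 Several Busy Periods

An estimator might combine several cycles nonlinearly, or be tuned to do well at the true distributions. Neither improves the constant.

**THEOREM 6:** Assume H and fix $L$. For any unbiased $L$-cycle estimators $U$, which may change along the sequence,
$$\liminf V(U)\ge\frac{3\pi}{2}.$$

PROOF: In the appendix.

By Theorem 5, the average of $\bar T$ over the $L$ cycles attains this bound.

### 5.3 Other Estimators

Infinitesimal perturbation analysis changes the arrival rate $r$ by rescaling the interarrival times. For job $n$ of a cycle, the delay plus $r$ times its derivative in $r$ is
$$S_{n-1}+\sigma_n+\sum_{j<n}\tau_j=\sum_{j\le n}\sigma_j .$$
The resulting estimator is the ratio $\sum Y/\sum N$ over many cycles, where $Y=\sum_{n\le N}\sum_{j\le n}\sigma_j$. It converges to $\phi=EY/m$, which equals $f$ for Poisson arrivals. By the regenerative central limit theorem, its asymptotic variance per job is $E(Y-\phi N)^2/m$.

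**THEOREM 7:** Under H, we have $\phi\sim f$ and
$$\frac{\delta^2}{vf^2}\cdot\frac{E(Y-\phi N)^2}{m}\to10 .$$

PROOF: In the appendix.

For a further benchmark, suppose the queue is known to be $M/M/1$, so that $f=b(E\tau)^2/(E\tau-b)^2$. If the queue's sample means are substituted, the delta method gives the constant $4$.

| Estimator | Unbiased from one cycle | Limiting normalized variance |
|---|---|---|
| Perturbation analysis ratio | no | $10$ |
| $T$ | yes | $5$ |
| $\bar T$ | yes | $3\pi/2\approx4.71$ |
| $M/M/1$ formula, at an $M/M/1$ queue | no | $4$ |

Theorem 6 does not restrict biased plug-in methods such as [21]. Nor does it restrict simulation methods that use known input distributions, such as [17].

## 6. Conclusions

The bias that motivates sampling-controlled iteration can be avoided in the load balancing model of [24]. One busy period gives an unbiased estimate of the marginal delay, and there is a unique best way to obtain one from a cycle. For light-tailed inputs in heavy traffic, its variance tends to $3\pi/20$ times that of perturbation analysis.

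Two questions remain open. One is whether $\bar T$ can be computed efficiently. The other is how the optimal constant changes when $L$ grows in proportion to $1/\delta$.

## Appendix

We use three standard facts about a queue in $\mathcal P$ with stationary wait $W$.

- If $p\ge1$ and $E\sigma^p<\infty$, then $EN^p$ and $EB^p$ are finite [12].
- Spitzer's identity gives $EW=\sum_{n\ge1}ES_n^+/n$ [1].
- For $g\ge0$, we have $E\sum_{j\le N}g(S_{j-1})=m\,Eg(W)$ [1].

Below, $I_1,I_2,\dots$ are independent copies of $I$, and $\mathcal F_j$ is generated by the first $j$ pairs $(\sigma_i,\tau_i)$. The constant $C$ may change from line to line.

**LEMMA 1:** For measurable $g\ge0$,
$$\sum_{n\ge1}E[g(\sigma_1,\tau_1,S_n);\,S_n>0]=E\sum_{j\le N}\sum_{n\in R_j}g(\sigma_j,\tau_j,S_n).$$

PROOF: Define the measures
$$H=\sum_{n\ge0}P(S_n\in\cdot),\qquad H_+=\sum_{n\ge0}P(S_n\in\cdot,\ n<N),\qquad H_-=\sum_{k\ge0}P(-I_1-\dots-I_k\in\cdot).$$
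Cutting the walk into cycles gives $H=H_-*H_+$. Conditioning on $S_n-\xi_1$ shows that the left side of the lemma is
$$\int E[g(\sigma,\tau,y+\xi);\ y+\xi>0]\,H(dy).$$

Now consider the right side. The event $\{j\le N\}$ belongs to $\mathcal F_{j-1}$, and the points $S_{j-1}$, $j\le N$, have mean measure $H_+$. The pair $(\sigma_j,\tau_j)$ is independent of $\mathcal F_{j-1}$. The displacements $S_n-S_j$ at the running minima $n\ge j$ of the unstopped walk are independent of $\mathcal F_j$ and have mean measure $H_-$. For $j\le N$, such an $n$ lies in $R_j$ exactly when $S_n>0$. The right side is therefore the same integral against $H_+*H_-=H$. □

For fixed $1\le n<N$, let $p$ be the last index before $n$ with $S_p<S_n$. The indices $j$ with $n\in R_j$ are $p+1,\dots,n$, and their $\xi_j$ sum to $S_n-S_p>0$. Hence
$$\sum_j\sum_{n\in R_j}\tau_j\ \le\ \sum_j\sum_{n\in R_j}\sigma_j\ \le\ (N-1)B.\tag{2}$$
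Since $E[NB]<\infty$, Lemma 1 gives
$$\sum_{n\ge1}E[\sigma_1+\tau_1;\ S_n>0]<\infty.\tag{3}$$

**LEMMA 2:** The function $w$ is nondecreasing, convex and continuously differentiable on $(0,1]$, and
$$w(1)=\sum_{n\ge1}E[\xi_1;S_n>0],\qquad w'(1)=\sum_{n\ge1}E\min(\sigma_1,S_n^+).$$

PROOF: Give discarded jobs service time zero, and let $S_n(y)$ be the resulting walk. A job's wait is independent of whether that job is kept. Thus $w(y)=\sum_nES_n(y)^+/n$, and exchangeability gives the formula for $w(1)$.

Each term of this series is a polynomial in $y$. Differentiate with respect to each job's retention probability, and use $z^+-(z-\sigma)^+=\min(\sigma,z^+)$. The $n$ contributions are equal, so the $n$th term has derivative
$$E\min\big(\sigma_1,(\xi_1+S'_{n-1}(y))^+\big),$$
where $S'(y)$ is an independent copy of $S(y)$. These derivatives are nonnegative and nondecreasing in $y$. By (3) they are summable at $y=1$. The differentiated series therefore converges uniformly, which proves the remaining claims. □

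It follows that each $x_iD_i(x_i)$ is convex, and hence so is $D$.

**PROOF OF THEOREM 1:** The bounds on $T$ follow from (2). Apply Lemma 1 with $g(\sigma,\tau,s)$ equal in turn to $\sigma$, $\tau$ and $\min(\sigma,s)$. All three expectations are finite by (3). Lemma 2 then gives $ET=b+w(1)+w'(1)$. □

**PROOF OF THEOREM 2:** Let $\mathcal O$ be generated by $N$ and the two multisets $\{\sigma_j\}_{j\le N}$ and $\{\tau_j\}_{j\le N}$. On $\{N=n\}$, the law of the cycle is a product measure, invariant under both permutations, restricted to the set of cycles. Hence $\bar U=E_P[U\mid\mathcal O]$ for every $P$. In particular, $\bar T$ is unbiased.

Put $g=\bar U-\bar T$. This is a function of the two multisets, and it has mean zero throughout $\mathcal P$. We show that it vanishes at an arbitrary cycle $\omega$.

Choose positive values $s_0<\dots<s_p$ that include the service times of $\omega$. Choose positive values $t_0>\dots>t_q$ that include its interarrival times, with $d=t_0-s_0>0$. For a cycle built from these values, let $\gamma'_k$ count the occurrences of $s_k$ and $\gamma''_l$ those of $t_l$, for $k,l\ge1$ only. Write $\gamma=(\gamma',\gamma'')$. Then
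$$S_N=\ell(\gamma)-Nd,\qquad \ell(\gamma)=\sum_k\gamma'_k(s_k-s_0)+\sum_l\gamma''_l(t_0-t_l).$$

Every step is at least $-d$. So $-d<S_N\le0$, except when $\gamma=0$ and $N=1$. It follows that
$$N=N(\gamma):=\max\{1,\lceil\ell(\gamma)/d\rceil\}.$$
Thus $\gamma$ determines both multisets, and hence a value $g_\gamma$ of $g$.

Give the values $s_k$ and $t_l$, for $k,l\ge1$, small positive probabilities $\epsilon=(\epsilon',\epsilon'')$. Put the remaining mass on $s_0$ and $t_0$. Since $d>0$, this law is in $\mathcal P$. Let $c_\gamma$ be the number of cycles with counts $\gamma$, and let $|\cdot|$ denote the sum of coordinates. Summing over $\gamma$ with $c_\gamma>0$, we have
$$0=\sum_\gamma g_\gamma c_\gamma\,\epsilon^\gamma(1-|\epsilon'|)^{N(\gamma)-|\gamma'|}(1-|\epsilon''|)^{N(\gamma)-|\gamma''|},\tag{4}$$
with absolute convergence. Since $N(\gamma)\le1+C|\gamma|$, the power series $\sum g_\gamma c_\gamma\epsilon^\gamma$ also converges absolutely near zero.

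Suppose this series is nonzero, and let $k$ be its lowest degree. Replace $\epsilon$ by $z\epsilon$ in (4), divide by $z^k$, and let $z\downarrow0$. The part of degree $k$ then vanishes on an open set, a contradiction. Hence $g(\omega)=0$.

We conclude that $E_P[U\mid\mathcal O]=\bar T$, which gives the variance identity. □

**PROOF OF THEOREM 3:** If $E\sigma^4<\infty$, then $E(NB)^2<\infty$, and both $T$ and $\bar T$ are at most $2NB$.

Conversely, let $U$ be unbiased with $E_PU^2<\infty$. Choose $M$ with $E(\tau\wedge M-\sigma)>0$. For a bounded function $h\ge0$, define
$$\psi(\sigma,\tau)=c_h(\tau\wedge M-\sigma)-h(\sigma),\qquad c_h=\frac{Eh(\sigma)}{E(\tau\wedge M-\sigma)}.$$
Then $\psi$ is bounded above, $E\psi=0$, and $\|\psi\|_2\le C\|h(\sigma)\|_2$ with $C$ independent of $h$. Since $S_{N-1}\ge0$, every cycle satisfies
$$\sum_{j\le N}\psi(\sigma_j,\tau_j)\le c_hM-h(\sigma_1).\tag{5}$$

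Let $P_\epsilon$ have density $e^{\epsilon\psi-k(\epsilon)}$ with respect to $P$, where $k(\epsilon)=\log Ee^{\epsilon\psi}$. We have $0\le k(\epsilon)=o(\epsilon)$ as $\epsilon\downarrow0$. The density is bounded and has product form, so $P_\epsilon\in\mathcal P$ for small $\epsilon$.

Let $\Psi$ be the sum of $\psi$ over $L$ cycles, and let $N'$ be their total number of jobs. The likelihood ratio of these cycles is $\Lambda_\epsilon=e^{\epsilon\Psi-k(\epsilon)N'}$. By (5), $\Lambda_\epsilon\le e^{\epsilon Lc_hM}$. Hence $(\Lambda_\epsilon-1)/\epsilon$ is dominated by a multiple of $|\Psi|+N'$, and it converges to $\Psi$ in $L^2$. Wald's second identity gives $E\Psi^2=LmE\psi^2$. Therefore
$$\lim_{\epsilon\downarrow0}\frac{f(P)-f(P_\epsilon)}{\epsilon}=-E[U\Psi]\le C\|h(\sigma)\|_2 .$$

Now compute the same limit from $T$ and one cycle. The quotient $(1-\Lambda_\epsilon)/\epsilon$ is bounded below, and $T$ is positive and integrable. By Fatou's lemma and (5), the limit is at least $E[Th(\sigma_1)]-c_hMf$. So
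$$E[Th(\sigma_1)]\le C\|h(\sigma)\|_2$$
for all bounded $h\ge0$. Taking $h$ to be truncations of $E[T\mid\sigma_1]$ shows that $E[T\mid\sigma_1]\in L^2$.

For $n\in R_1$ we have $S_n\le\sigma_1$, so (1) and (2) give $T\ge\sum_{n\in R_1}S_n$. By Jensen's inequality,
$$E[T\mid\sigma_1=s]\ \ge\ \sum_{k\ge0}(s-E\tau-kEI)^+\ \ge\ \frac{((s-E\tau)^+)^2}{2EI}.$$
Hence $E\sigma^4<\infty$. □

**PROOF OF THEOREM 4:** Condition on the history up to the installation of $X^{(n)}$. The cycles used in $G_n$ coincide with those obtained by holding that policy forever. So $G_n$ has conditional mean $\nabla D(X^{(n)})$.

If the jobs after the first are thinned, the new first cycle consists of a subset of the jobs of the old one. Thus $NB$ is stochastically increasing in $x_i$. By B1 and the bound $2NB$, the norm $|G_n|$ is conditionally stochastically dominated by a fixed integrable variable $\Gamma$.

Put $G'_n=G_n1\{|G_n|\le n\}$. Integrability of $\Gamma$ gives three facts:

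- Almost surely $G'_n=G_n$ for all large $n$.
- $\sum_n n^{-2}E|G'_n|^2<\infty$.
- The conditional bias of $G'_n$ is at most $E[\Gamma;\Gamma>n]$, which tends to zero.

Let $\tilde X_n$ be the minimizer nearest to $X^{(n)}$, and put $d_n=|X^{(n)}-\tilde X_n|^2$. Since $\Pi$ is nonexpansive,
$$d_{n+1}\le d_n-\frac{2a}{n}\langle X^{(n)}-\tilde X_n,G_n\rangle+\frac{a^2}{n^2}|G_n|^2.$$
Convexity, the three facts and $L^2$ martingale convergence turn this into
$$d_{n+1}\le d_n-\frac{2a}{n}\Big(D(X^{(n)})-\min_{\mathcal X}D-\beta_n\Big)+\zeta_n,$$
where $\beta_n\to0$ and $\sum\zeta_n$ converges almost surely.

Fix $\epsilon>0$. For large $n$, the bracket exceeds a positive constant whenever $d_n\ge\epsilon$. Since $\sum1/n=\infty$, we have $d_n<\epsilon$ infinitely often. Summing the inequality from the most recent such time gives $\limsup d_n\le\epsilon$. □

From here on we assume H, and constants are uniform for small $\delta$. Let $P^\circ$ be the length-biased law of a cycle, so that $E^\circ F=E[NF]/m$. Define
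$$Z_\delta=\frac{\delta^2N}{v},\qquad \mathbf e_\delta(t)=\frac{S_{\lfloor Nt\rfloor}}{\sqrt{vN}},\qquad Q=\sum_{j\le N}S_{j-1},\qquad \alpha=\int_0^1\mathbf e_\delta=\frac{Q}{\sqrt v\,N^{3/2}}.$$
Let $Z$ be the square of a standard normal variable. Let $\mathbf e$ be an independent standard Brownian excursion, with area $\mathcal A$. We use the values $E\mathcal A=\sqrt{\pi/8}$ and $E\mathcal A^2=5/12$ [14].

**LEMMA 3:**

(a) $EI$ is bounded away from zero, and $P(I\ge y)\le Ce^{-\theta_0y}$. In particular, $m$ is of exact order $1/\delta$. Also $P(W>y)\le e^{-\delta y/v}$.

(b) Under $P^\circ$, the variables $\delta^2N$, $\delta^2B$ and $\delta\max_{n<N}S_n$ have bounded moments of every order.

(c) Under $P^\circ$, we have $(Z_\delta,\mathbf e_\delta)\Rightarrow(Z,\mathbf e)$, and $\max_{j\le N}(\sigma_j+\tau_j)/\sqrt N\to0$ in probability. If $\chi_j$ is any of $\sigma_j,\sigma_j^2,\tau_j,\tau_j^2$, then $\sup_{t\le1}|N^{-1}\sum_{j\le Nt}\chi_j-tE\chi|\to0$ in probability.

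PROOF: (a) Every weak limit point of $\xi$ has mean zero and variance $v$. So there is $\eta>0$ with $P(\xi\ge\eta)\ge\eta$ and $P(\xi\le-\eta)\ge\eta$. The second inequality gives $EI\ge\eta^2$.

By duality [1], $H_+$ is the renewal measure of the strict ascending ladder heights. The first inequality therefore gives $H_+[z,z+\eta)\le1/\eta$ for all $z$. Hence
$$P(I\ge y)=\int P(\xi\le-z-y)\,H_+(dz)\le Ce^{-\theta_0y}.$$

For $\theta=O(\delta)$, Taylor expansion gives
$$\kappa(\theta):=\log Ee^{\theta\xi}=-\delta\theta+\tfrac12v\theta^2+o(\delta^2),\qquad \kappa'(\theta)=-\delta+v\theta+o(\delta).\tag{6}$$
Thus $e^{\delta S_n/v}$ is a supermartingale. Since $W$ has the law of $\sup_nS_n$, its tail bound follows.

(b) Extend the walk to all integers, with $S_0=0$. Let $n_-$ be its last minimizer on $n\le0$, and let $n_+$ be the first $n\ge1$ with $S_n\le S_{n_-}$. The piece between these times is the cycle containing job 1 in the stationary queue. It has law $P^\circ$.

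Take $\theta=\delta/(2v)$, so that $\kappa(\theta)\le-\delta^2/(4v)$ and $Ee^{\theta W}\le2$. With $W$ independent of the walk,
$$P(n_-\le-k)\le P\Big(\sup_{n\ge k}S_n\ge0\Big)\le e^{k\kappa(\theta)},\qquad P(n_+>k)\le P(W+S_k>0)\le2e^{k\kappa(\theta)}.$$
So $\delta^2N$ has a uniform exponential tail under $P^\circ$.

On $\{k-1<\delta^2N\le k\}$, the cycle lies in the window $|n|\le k/\delta^2$. On that window, $\delta^2\sum\sigma_n$ and $\delta\max|S_n|$ have $L^p$ norms $O(k)$ for each $p$, by the Minkowski, Doob and Rosenthal inequalities. Apply Cauchy–Schwarz and sum over $k$.

(c) By Donsker's theorem, $(\delta/v)S_{\lfloor vt/\delta^2\rfloor}$ converges on compact intervals to two-sided Brownian motion with drift $-1$. Almost surely the limit has a unique minimizer on $(-\infty,0]$, at a strictly negative time. It also crosses that minimum level immediately upon first reaching it after time zero. Together with the tightness in (b), this gives joint convergence of the rescaled $n_-$, $n_+$ and the path between them.

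The limit is the excursion straddling zero of stationary reflected Brownian motion with drift $-1$. Its law is the excursion measure weighted by length and normalized [20]. Without drift, that measure has length density proportional to $z^{-3/2}$ and independent shape $\mathbf e$ [23]. By Girsanov's formula, the drift multiplies it by $e^{-z/2}$. The weighted length density is thus proportional to $z^{-1/2}e^{-z/2}$, as is the density of $Z$.

The remaining claims follow from the exponential moment bound and the functional weak law on the windows in (b), because $Z>0$ almost surely. □

**LEMMA 4:** We have $T=(b-\delta)Q/EI+\Delta$, where $E\Delta^2=O(\delta^{-4})$ and $E\Delta=O(\delta^{-3/2})$.

PROOF: Let $\nu(y)=\min\{k\ge0:I_1+\dots+I_k\ge y\}$. Lemma 3(a) and Bernstein's inequality give
$$P(|\nu(y)-y/EI|>u)\le C\exp\Big(-\frac{u^2}{C(1+y+u)}\Big).$$
Therefore $E(\nu(y)-y/EI)^4\le C(1+y)^2$.

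The $j$th inner sum in (1) equals
$$(\xi_j+\sigma_j)|R_j|-\sum_{n\in R_j}(\sigma_j-S_n)^+.$$
Given $\mathcal F_j$, on $\{j\le N\}$, the count $|R_j|$ has the law of $\nu(S_j^+)$. The subtracted sum involves only renewal points in an open interval of length $\sigma_j$, so it is stochastically at most $\sigma_j\nu(\sigma_j)$. Also $|S_j^+-S_{j-1}|\le|\xi_j|$. The inner sum is therefore $(\xi_j+\sigma_j)S_{j-1}/EI+r_j$, where
$$E[r_j^4\mid\mathcal F_{j-1}]\le C(1+S_{j-1})^2\quad\text{on }\{j\le N\}.$$

Summing over the cycle gives
$$E\sum_{j\le N}r_j^4\le Cm\,E(1+W)^2=O(\delta^{-3}),\qquad E\sum_{j\le N}|r_j|\le Cm\,E(1+W)^{1/2}=O(\delta^{-3/2}).$$
Since $EN^3=mE^\circ N^2=O(\delta^{-5})$, Hölder's inequality gives
$$E\Big(\sum_{j\le N}r_j\Big)^2\le(EN^3)^{1/2}\Big(E\sum_{j\le N}r_j^4\Big)^{1/2}=O(\delta^{-4}).$$

Finally, replace $\xi_j+\sigma_j$ by its mean $b-\delta$. The difference is a stopped martingale with mean zero and second moment at most $Cm\,EW^2=O(\delta^{-3})$. The term $\sigma_1$ is bounded in $L^2$. □

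The next lemma says that the two multisets carry asymptotically no information about the shape factor $\alpha$. Since $N$ is $\mathcal O$-measurable, conditioning on $\mathcal O$ is the same operation under $P$ and $P^\circ$.

**LEMMA 5:** $E^\circ\big[Z_\delta^2(\bar\alpha-E\mathcal A)^2\big]\to0$.

PROOF: We first show that, for bounded continuous $\varphi$,
$$E^\circ\big|E^\circ[\varphi(\alpha)\mid\mathcal O]-E\varphi(\mathcal A)\big|\to0.\tag{7}$$
Fix $0<\epsilon<1/2$. Enlarge $\mathcal O$ to $\mathcal G_\epsilon$ by revealing the first and last $\lceil\epsilon N\rceil$ pairs in order. Given $\mathcal G_\epsilon$, the middle service times and interarrival times are arranged by two independent uniform permutations, conditioned on the walk staying positive.

By Lemma 3(c) and Skorokhod representation, we may suppose that the conditioning data converge almost surely in the following sense:

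- $N\to\infty$, and the largest entry is $o(\sqrt N)$.
- The outer parts of $\mathbf e_\delta$ converge uniformly to those of $\mathbf e$.
- The two empirical variances of the middle entries tend to $v_1$ and $v_2$.

We use the invariance principle for sampling without replacement [4, Theorem 24.1]. It concerns arrays with sum zero, sum of squares one and largest absolute entry tending to zero. It states that their randomly permuted partial sums converge to a Brownian bridge. Apply it to the two centered middle samples; a sample with $v_i=0$ contributes nothing in the limit. Before conditioning on positivity, the middle of $\mathbf e_\delta$ thus converges to a Brownian bridge on $[\epsilon,1-\epsilon]$ from $\mathbf e(\epsilon)$ to $\mathbf e(1-\epsilon)$.

Both endpoints are positive. The event that this bridge stays positive therefore has positive probability and a null boundary, so the conditioned laws converge too. The limit is a three-dimensional Bessel bridge. This is also the conditional law of the middle of $\mathbf e$ given its outer parts [23]. Hence
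$$E^\circ[\varphi(\alpha)\mid\mathcal G_\epsilon]\ \Rightarrow\ \Phi_\epsilon:=E[\varphi(\mathcal A)\mid\mathbf e(t),\ t\notin(\epsilon,1-\epsilon)].$$

By Jensen's inequality, the upper limit of the left side of (7) is at most $E|\Phi_\epsilon-E\varphi(\mathcal A)|$. As $\epsilon\downarrow0$, the endpoints and the outer area tend to zero. Bessel bridge laws are weakly continuous in their endpoints [23], so scaling gives $\Phi_\epsilon\to E\varphi(\mathcal A)$ almost surely. This proves (7).

It remains to remove the truncation. By Lemma 3(b), $Z_\delta\alpha\le C(\delta\sqrt N)(\delta\max S_n)$ has bounded moments under $P^\circ$. Write $\alpha=\alpha\wedge M+(\alpha-M)^+$. By (7),
$$Z_\delta\big(E^\circ[\alpha\wedge M\mid\mathcal O]-E(\mathcal A\wedge M)\big)\to0\quad\text{in }L^2(P^\circ).$$
The other part contributes a norm of at most $\|Z_\delta(\alpha-M)^+\|_2$, which tends to $\|Z(\mathcal A-M)^+\|_2$. Now let $M\to\infty$. □

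**PROOF OF THEOREM 5:** Lemma 3 gives
$$\frac{EQ}{m}=E^\circ[Q/N]=\frac v\delta E^\circ[Z_\delta^{1/2}\alpha]\sim\frac v\delta\sqrt{\frac2\pi}\sqrt{\frac\pi8}=\frac{v}{2\delta}.$$
Since $EI=\delta m$, Theorem 1 and Lemma 4 yield $f\sim bv/(2\delta^2)$.

The denominator $vf^2/\delta^2$ in $V$ is thus asymptotic to $b^2v^3/(4\delta^6)$. Both $mE\Delta^2$ and $mf^2$ are $O(\delta^{-5})$, so they are negligible. For the leading term,
$$m\,E\Big(\frac{bQ}{EI}\Big)^2=\frac{b^2}{\delta^2}E^\circ[Q^2/N]=\frac{b^2v^3}{\delta^6}E^\circ[Z_\delta^2\alpha^2].$$
Therefore
$$V(T)\to4\,EZ^2\,E\mathcal A^2=4\cdot3\cdot\frac5{12}=5.$$

Since $E\bar\Delta^2\le E\Delta^2$, the same calculation applies to $\bar T$ with $\bar\alpha$ in place of $\alpha$. By Lemma 5,
$$V(\bar T)\to4\,EZ^2\,(E\mathcal A)^2=4\cdot3\cdot\frac\pi8=\frac{3\pi}2.\qquad\square$$

**PROOF OF THEOREM 6:** For $u>0$, put $\theta=-\delta(\sqrt{1+2u}-1)/v$. Let $P_u$ have density $e^{\theta\xi-\kappa(\theta)}$ with respect to $P$. These laws lie in $\mathcal P$ for small $\delta$, and they satisfy H with the same limits. By (6), their value of $E\tau-E\sigma$ is asymptotic to $\delta\sqrt{1+2u}$, and $\kappa(\theta)\sim u\delta^2/v$. Theorem 5 gives
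$$f(P_u)/f(P)\to1/(1+2u).\tag{8}$$

Define
$$g_u(z)=1-e^{-uz},\qquad g_*(z)=\sqrt{\pi/2}\,z^{3/2},\qquad\langle g,h\rangle=E[g(Z)h(Z)/Z].$$
Direct integration gives
$$\langle g_*,g_u\rangle=1-\frac1{1+2u},\qquad\langle g_*,g_*\rangle=\frac{3\pi}2.\tag{9}$$

The likelihood ratio of one cycle is $\Lambda_u=e^{|\theta|I-\kappa(\theta)N}$. By Lemma 3(a), it differs from $e^{-\kappa(\theta)N}$ by $O(\delta)$ in $L^2(P)$. For any function $F$ of a cycle, $EF=(m\delta^2/v)E^\circ[F/Z_\delta]$, and $m\delta^2$ is of order $\delta$. Since $g_u(z)g_{u'}(z)/z$ is bounded, locally uniformly in $u$ and $u'$, Lemma 3(c) gives
$$\operatorname{Cov}(\Lambda_u,\Lambda_{u'})=E(1-\Lambda_u)(1-\Lambda_{u'})\sim\frac{m\delta^2}{v}\langle g_u,g_{u'}\rangle.$$
Let $\Lambda_u^{(L)}$ be the likelihood ratio of $L$ cycles. Its covariances are $(1+\operatorname{Cov}(\Lambda_u,\Lambda_{u'}))^L-1$, which are asymptotically $L$ times as large.

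Take a nonzero finite combination $g=\sum_kc_kg_{u_k}$, and set $F=\sum_kc_k(1-\Lambda^{(L)}_{u_k})$. Then
$$\operatorname{Var}F\sim\frac{Lm\delta^2}{v}\langle g,g\rangle.$$
We may assume that $U$ has finite variance. Unbiasedness, (8) and (9) give
$$\operatorname{Cov}(U,F)=\sum_kc_k\big(f(P)-f(P_{u_k})\big)=f\cdot\big(\langle g_*,g\rangle+o(1)\big).$$
By Cauchy–Schwarz,
$$\liminf V(U)\ge\langle g_*,g\rangle^2/\langle g,g\rangle.$$

The functions $g_u$ span a dense subspace for this inner product. Indeed, suppose $h$ is orthogonal to all of them. The differences $g_{u+1}-g_u$ show that the integrable function $h(z)(1-e^{-z})z^{-3/2}e^{-z/2}$ has zero Laplace transform, so $h=0$. We may therefore let $g$ approach $g_*$, and (9) gives the bound $3\pi/2$. □

**PROOF OF THEOREM 7:** By Lemma 3(c), $Y/N^2-b/2\to0$ in $P^\circ$-probability. Since $f\sim bv/(2\delta^2)$, it follows that $Y/(Nf)-Z_\delta\to0$ in $P^\circ$-probability. Because $Y/N\le B$, Lemma 3(b) bounds all moments of $Y/(Nf)$. Hence $\phi/f=E^\circ[Y/(Nf)]\to EZ=1$, and
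$$\frac{\delta^2}{vf^2}\cdot\frac{E(Y-\phi N)^2}{m}=E^\circ\Big[Z_\delta\Big(\frac{Y}{Nf}-\frac\phi f\Big)^2\Big]\to E[Z(Z-1)^2]=15-6+1=10.\qquad\square$$
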